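# Unbiased Gradients are Optimal for Conditional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased gradient estimators for conditional stochastic optimization (CSO) can have infinite expected cost, and one may hope to do better by accepting bias. We show that bias cannot make the canonical Monte Carlo rate attainable and cannot improve its constant. Consider a general inner simulator and a class of problems closed under mixing. The best limiting value of mean square error times expected cost, over all adaptive algorithms, equals the best value of variance times expected cost over unbiased estimators that use one outer draw. This holds for gradient estimation and for smooth regularized optimization, in every dimension, and also when both sides are infinite. When the outer variable is sampled by Markov chain Monte Carlo, Markovian stochastic approximation with nearly unbiased gradients is optimal, up to constants, at every accuracy. We illustrate the results with uniformly ergodic inner chains.

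## 1 Introduction

Let $Z$ and $X$ be random variables and let $\xi\in\mathbb R^k$ be a parameter. The conditional stochastic optimization (CSO) problem [9] is to minimize
$$F(\xi)=\mathbb E\big[f\big(Z,\mathbb E[g(Z,X,\xi)|Z]\big)\big].$$
Its gradient is $\mathbb E[H(Z,\xi)]$, where
$$H(Z,\xi)=\mathbb E[\nabla g(Z,X,\xi)|Z]^\top\nabla f\big(Z,\mathbb E[g(Z,X,\xi)|Z]\big).$$
Suppose that $H(Z,\xi)$ has an unbiased estimator $\widehat H(Z,\xi)$ with bounded variance and expected cost. Then stochastic approximation solves strongly convex problems at the *canonical rate*: mean square error $O(1/n)$ at expected cost $n$.

Much effort has gone into finding such estimators, mostly by the randomization of Rhee and Glynn [14]. Goda and Kitade [7] construct one when exact sampling is possible and $f$ is smooth enough. This is extended to several stages in [15], and coupled Markov chains are used for nested expectations in [20]. Alvarez and Jasra [1] sample both variables by Markov chain Monte Carlo (MCMC), and debias only the inner expectation within a Markovian stochastic approximation (MSA). Their estimator has finite variance but infinite expected cost.

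Nothing in the problem asks for unbiasedness. An algorithm may use biased gradients [9], allocate inner samples adaptively among many outer draws [4], or pool its data nonlinearly. Existing comparisons, such as [17, 19], concern particular schemes, and the lower bounds in [9] prescribe the biased gradient oracle. They do not say whether unbiasedness is a real restriction.

We prove that it is not. For a general inner simulator and any convex class of outer laws $\pi$,
$$\lim_{\epsilon\downarrow0}\ \inf_{\substack{\text{algorithms of}\\ \text{accuracy }\epsilon}}\ \sup_\pi\ (\text{mean square error}\times\text{cost})\;=\;\inf_{\text{unbiased }\widehat H}\ \sup_\pi\ (\text{variance}\times\text{cost}).$$
The right side is the efficiency criterion of Glynn and Whitt [6], and its infimum is attained when finite. In particular, any algorithm with the canonical rate implies the existence of an exactly unbiased gradient with finite variance and finite expected cost. A non-asymptotic version covers slower rates, and shows that the design of [1] is optimal up to constants after batching and thinning.

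The closest earlier results come from statistics and complexity theory. When each draw yields one observation of a fixed kind, van der Vaart [16] gives a necessary condition for regular estimation at the canonical rate. In that setting Polyanskiy and Wu [13] show by duality that averages of single-observation estimators are minimax for scalar affine functionals, within a factor $(1+\sqrt e)^2$. For adaptive sampling, Lee and Valiant [11] show that an unbiased single-coin estimator is optimal up to a constant factor for a mixture of two known populations of coins. Ben-David and Blais [2] prove a related constant-factor theorem for Boolean functions. Our results allow adaptive simulators with costs and vector targets, lose no constant factor, and apply to optimization.

We borrow the use of duality from [13], and from [3, 11] the device of simulating all draws but one. Averaging the derivative of the bias goes back to Hodges and Lehmann [8].

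Section 2 gives the model, the constructions and the main results. Section 3 applies them to the setting of [1]. All proofs are in the appendices.

## 2 Approach

### 2.1 Simulation Model

We write $|\cdot|$ for the Euclidean norm and $\|\pi-\pi'\|_1=\sup_{|\varphi|\le1}|\pi(\varphi)-\pi'(\varphi)|$.

A point $z$ of a measurable space $\mathsf Z$ stands for an entire inner problem. It determines a gradient field $H(z,\cdot)$ on $\mathbb R^k$ and a simulator. Let $\mathcal P$ be the set of probabilities on $\mathsf Z$. A problem is an unknown $\pi$ in a known class $\Pi\subseteq\mathcal P$, and its objective $F_\pi$ has gradient $\nabla F_\pi(\xi)=\int H(z,\xi)\pi(dz)$.

There are hidden independent variables $Z_1,Z_2,\ldots\sim\pi$, and one learns about $Z_i$ by applying actions to it. The first action is to *draw* it, at cost $\tau\in\mathbb N$. Variables are drawn in order. The $j$th action belongs to a set $\mathsf A_j$, costs $\mathsf c(a)\in[1,\infty)$, and returns an answer in a standard Borel space.

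The *history* $s$ of a variable is the list of its actions and answers so far. Given the hidden variables and the past, the answer to action $a$ on a variable with value $z$ and history $s$ has law
$$q_z(y|s,a)\,\Lambda(dy|s,a).$$
Here $q$ is jointly measurable and $\Lambda$ is a probability kernel that does not depend on $z$. Let $p_\pi(s)$ be the $\pi$-average of the product of the densities $q_z$ along $s$, with $p_\pi(\emptyset)=1$.

An action might report the observed part of $z$, return an exact inner sample, advance an MCMC kernel or a coupling from an earlier state, or simulate a discretized diffusion. The dependence of $\Lambda$ on $s$ accommodates Metropolis rejections.

An *algorithm* applies actions to any variables in any order, using all previous answers and private randomness. It stops almost surely and returns a vector $A\in\mathbb R^k$. Write $C_\pi(A)$ for its expected cost and $V_\pi(A)=\mathbb E_\pi|A-\mathbb E_\pi A|^2$. Unless stated otherwise we require
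$$\sup_{\pi\in\Pi}\big\{C_\pi(A)+\mathbb E_\pi|A|^2\big\}<\infty.\tag{2.1}$$
Its *bias* at $\xi$ is $\sup_{\pi\in\Pi}|\mathbb E_\pi A-\nabla F_\pi(\xi)|$.

A *single-draw estimator* is an algorithm that makes at most one draw. With $\inf\emptyset=\infty$, set
$$\mathcal K(b,\xi)=\inf\Big\{\sup_{\pi\in\Pi}V_\pi(W)C_\pi(W):\ W\text{ single-draw with bias at most }b\text{ at }\xi\Big\},$$
and $\mathcal K(b)=\sup_\xi\mathcal K(b,\xi)$. When $\Pi=\mathcal P$, zero bias means that $\mathbb E[W|Z_1=z]=H(z,\xi)$ for every $z$.

For general algorithms put $R_\pi(A)=\mathbb E_\pi|A-\nabla F_\pi(\xi)|^2$ and
$$\mathcal E(\epsilon,\xi)=\inf\Big\{\sup_{\pi\in\Pi}R_\pi(A)C_\pi(A):\ \sup_{\pi\in\Pi}R_\pi(A)\le\epsilon^2\Big\}.$$

### 2.2 Reduction to a Single Draw

Let $A$ be an algorithm whose cost never exceeds $n\in\mathbb N$. Fix a reference law $\pi=\sum_{j=1}^Jw_j\pi_j$, with $\pi_j\in\Pi$ and positive weights that sum to one. Let $S_i$ be the final history of $Z_i$, empty if it was not drawn. Define
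$$\ell(s)=\Big(\frac{p_{\pi_j}(s)}{p_\pi(s)}-1\Big)_{j\le J},\qquad \Sigma=\sum_{i=1}^n\ell(S_i),$$
with $\ell(s)=0$ if $p_\pi(s)=0$. These vectors are bounded. Let $D$ be a $k\times J$ matrix that minimizes $\mathbb E_\pi|A-D\Sigma|^2$. Procedure **R** is the following.

1. Sample $I$ uniformly from $\{1,\ldots,n\}$.
2. Run $A$, using the real simulator only for its $I$th variable. Generate the answers for all other variables privately, under the reference law.
3. Return $Y=nD\ell(S_I)$.

The means of $Y$ under $\pi_1,\ldots,\pi_J$ reproduce the derivative of $\mathbb E_\pi A$ in the weights. Since the target is linear in $\pi$, a correct derivative amounts to unbiasedness at all the $\pi_j$, up to a common shift. The proofs average **R** over reference laws so that the derivative of the bias nearly cancels.

The resulting estimators have a convenient form. For $K>0$, call a single-draw estimator *$(b,K)$-balanced* at $\xi$ if it has bias at most $b$ and equals $m+Y$, where $m$ is a constant, $Y=0$ when no draw is made, and
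$$\phi^K_\pi(Y):=K^{-1}\mathbb E_\pi|Y|^2+C_\pi(Y)\le2\qquad\text{for all }\pi\in\Pi.\tag{2.2}$$
By the arithmetic–geometric mean inequality, its variance times its expected cost is at most $K$.

### 2.3 Markovian Stochastic Approximation

Fix $\lambda>0$. For a known centre $v\in\mathbb R^k$ consider the regularized objective
$$G_{\pi,v}(\xi)=F_\pi(\xi)+\tfrac\lambda2|\xi-v|^2.$$
An *optimizer* is a family of algorithms $A=(A_v)$, with error $R_{\pi,v}(A)=\mathbb E_\pi|\nabla G_{\pi,v}(A_v)|^2$. Under (A2) below, this is within constant factors of the mean square distance to the minimizer. Set
$$\mathcal E_{\rm opt}(\epsilon)=\inf\Big\{\sup_{\pi,v}R_{\pi,v}(A)C_\pi(A_v):\ \sup_{\pi,v}R_{\pi,v}(A)\le\epsilon^2\Big\}.$$

In the *MCMC model*, $Z_1,Z_2,\ldots$ is instead a Markov chain with an arbitrary starting point. Drawing the next variable costs 1, and the kernel $P$ is known only to satisfy
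$$\sup_z\|P^n(z,\cdot)-\pi\|_1\le2e^{-n/\tau},\qquad n\in\mathbb N.\tag{2.3}$$
Let $\mathcal N(\epsilon)$ be the infimum of the worst-case expected cost among optimizers whose error in this model is always at most $\epsilon^2$. The quantities $\mathcal K$ still refer to independent draws of cost $\tau$.

Suppose that we have balanced estimators $m_\xi+Y_\xi$ on a grid, and let $[\xi]$ be a nearest grid point. Procedure **SA** has a step size $\gamma$ and batch sizes $N_j$ with means $n_j$. It starts at $\xi_0=v$ and repeats the following for $j=1,2,\ldots$.

1. Run $Y_{[\xi_{j-1}]}$ a total of $N_j$ times, with outputs $Y^1,\ldots,Y^{N_j}$. In the MCMC model, replace each draw by $\tau$ further steps of the outer chain.
2. Put $\widehat H_j=m_{[\xi_{j-1}]}+n_j^{-1}\sum_iY^i$ and
$$\xi_j=\xi_{j-1}-\gamma\{\widehat H_j+\lambda(\xi_{j-1}-v)\}.$$

The outer chain is never restarted or debiased.

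### 2.4 Theory

We use the following assumptions.

**(A1)**
1. $\Pi$ is non-empty and convex.
2. $H(\cdot,\xi)$ is bounded and measurable for each $\xi$.
3. For each $j$ and $t<\infty$, the set $\{a\in\mathsf A_j:\mathsf c(a)\le t\}$ is finite.

**(A2)**
1. $|H|\le B$, and each $H(z,\cdot)$ is $L$-Lipschitz.
2. For some $\mu>0$, every $G_{\pi,v}$ with $\pi\in\Pi$ is $\mu$-strongly convex.

**(A3)** For any drawn variable, an action of cost 1 opens another copy of its simulator, as it would be just after a draw. The copies are independent given $z$, and all remain available.

Condition (A2) 2 is automatic if $\lambda>L$ or if every $F_\pi$ is convex. The proofs of the next four results are in Appendix B.

**Theorem 2.1.** *Assume (A1) and fix $\xi$.*

1. *If an algorithm $A$ has bias at most $\epsilon$, then for every $\delta\in(0,1)$,*
$$\sup_{\pi\in\Pi}V_\pi(A)C_\pi(A)\ \ge\ (1-\delta)^2\,\mathcal K(k\epsilon/\delta,\xi).$$
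2. *In $[0,\infty]$,*
$$\lim_{\epsilon\downarrow0}\mathcal E(\epsilon,\xi)=\lim_{b\downarrow0}\mathcal K(b,\xi)=\mathcal K(0,\xi).$$
*If this value is finite, an unbiased single-draw estimator attains it.*

**Theorem 2.2.** *Assume (A1–2) and let $\kappa=1+(k+1)L/\mu$. For $\epsilon>0$ and $0<\delta\le1/(2\kappa)$,*
$$\mathcal E_{\rm opt}(\epsilon)\ge(1-\kappa\delta)^2\,\mathcal K(2k\epsilon/\delta).\tag{2.4}$$
*Consequently $\lim_{\epsilon\downarrow0}\mathcal E_{\rm opt}(\epsilon)\ge\mathcal K(0)$. If the Hessians $\nabla^2F_\pi$ exist and are Lipschitz uniformly in $\pi$, then*
$$\lim_{\epsilon\downarrow0}\mathcal E_{\rm opt}(\epsilon)=\mathcal K(0).$$

The upper bound is attained in the limit by **SA** with clipping and iterate averaging [12].

**Theorem 2.3.** *Assume (A1–3) and $\Pi=\mathcal P$. There is a $c\in[1,\infty)$, depending only on $(k,L,\lambda,\mu)$, such that for all $\epsilon>0$ and $\tau\in\mathbb N$,*
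$$\frac{\mathcal K(c\epsilon)}{c\,\epsilon^2}\le\mathcal N(\epsilon)\le\frac{c\,\mathcal K(\epsilon/c)}{\epsilon^2}.$$

The upper bound again comes from **SA**. Thus the complexity of CSO, at every accuracy, is determined by an estimation problem for one value of $Z$.

**Corollary 2.1.** *Assume (A1–2), $\Pi=\mathcal P$ and independent draws. The following are equivalent.*

1. *There are optimizers $A^n$, not required to satisfy (2.1), and for each $\pi$ a finite $c_\pi$, such that $C_\pi(A^n_v)\le c_\pi n$ and $R_{\pi,v}(A^n)\le c_\pi/n$ for all $n$ and $v$.*
2. *There are single-draw estimators with $\mathbb E[\widehat H(z,\xi)]=H(z,\xi)$ for all $(z,\xi)$, whose variance and expected cost are bounded in $(z,\xi)$.*

Theorem 2.1 also holds locally. Take $\Pi=(1-\delta)\pi_0+\delta\mathcal P$. For every $\delta>0$, the competitors in $\mathcal K(0,\xi)$ are the estimators that are unbiased at each $z$, with second moment and expected cost bounded in $z$. Hence, as $\delta\downarrow0$, the constant decreases to $\inf_WV_{\pi_0}(W)C_{\pi_0}(W)$ over these estimators. This is the exact local asymptotic minimax constant at $\pi_0$.

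The results have two limitations. First, cost counts only the use of the simulator, and the optimal estimator comes from a minimax argument that gives no efficient recipe. Second, convexity excludes assumptions such as smooth dependence of the inner law on a low-dimensional observed $Z$, on which regression methods rely. No such assumption is made in [1].

## 3 Example: Uniformly Ergodic Inner Chains

### 3.1 Model

Let $\mathsf X$ be countable and fix a probability $\bar\nu$ on it. An inner problem $z$ consists of an initial law and a kernel $M_z$ with invariant law $\nu_z$, where
$$M_z(x,\cdot)\ge\bar\nu/\tau_{\rm in}\qquad\text{for all }x$$
and $\tau_{\rm in}\ge2$ is an integer. At unit cost one may start a chain, take a step from any state already seen, or open a copy as in (A3). The inner law is accessible only in this way.

Let $H(z,\cdot)$ be the gradient of $\xi\mapsto f(\nu_z(g(\cdot,\xi)))$. We suppose that $g$, $\nabla g$ and $\nabla f$ are bounded and that $\nabla f$ is Lipschitz, as in [1]. We also suppose that $\nabla g(x,\cdot)$ is Lipschitz uniformly in $x$. With $\Pi=\mathcal P$ and $\lambda>L$, (A1–3) hold.

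### 3.2 Results

The following is proved in Appendix C.

**Proposition 3.1.** *There is a constant $c$, depending only on $(f,g,\lambda)$, such that for $\epsilon\le1/2$,*
$$\mathcal N(\epsilon)\le c\,\frac{\tau+\tau_{\rm in}\log^2(1/\epsilon)}{\epsilon^2}.$$
*For one fixed choice of $(\mathsf X,\bar\nu,f,g)$, with $k=1$, the reverse inequality holds with another positive constant, for all small $\epsilon$ and uniformly in $(\tau,\tau_{\rm in})$. For this choice $\mathcal K(0)=\infty$.*

The two mixing times therefore add. The upper bound uses a truncated and replicated form of the estimator in [1], which originates in [10]. Its infinite expected cost before truncation reflects the problem itself: no algorithm in this model, biased or not, attains the canonical rate. The example is included to show how the general theorems are used. For recent work on adaptive estimation of particular nested expectations, see [21].

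The example also shows that convexity cannot be dropped. If $\Pi$ contains only point masses, one long run estimates the gradient at the canonical rate, although no unbiased estimator with bounded variance and cost exists. It is the averaging over $Z$ that forces the existence of an unbiased estimator.

## Appendix A. Technical Results

Assume (A1), fix $\xi$ and write $h_\pi=\nabla F_\pi(\xi)$. A *pair* $(m,Y)$ consists of a vector and a single-draw estimator that returns zero when it makes no draw. The quantities $\mathbb E_\pi Y$, $\mathbb E_\pi|Y|^2$ and $C_\pi(Y)$ are linear in $\pi$. We use two operations.

*Mixing.* Given finitely many pairs and probability weights, average the vectors $m$ and run one of the $Y$, chosen at random. Then $m+\mathbb E_\pi Y$ and $\phi^K_\pi(Y)$ are the corresponding averages.

*Rescaling.* The probability $\rho$ that $Y$ makes a draw does not depend on $\pi$. Suppose $\rho>0$, fix $\bar\pi\in\Pi$, and let $\rho'=\rho/C_{\bar\pi}(Y)\le1$. With probability $\rho'$, run $Y$ conditioned on drawing and multiply its output by $\rho/\rho'$. Otherwise return zero. The result $Y'$ has the same mean as $Y$ under every law, and
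$$\phi^K_{\bar\pi}(Y')\le1+K^{-1}\mathbb E_{\bar\pi}|Y|^2\,C_{\bar\pi}(Y).\tag{A.1}$$
If $\rho=0$, take $Y'=0$.

**Lemma A.1.** *The output $Y$ of **R** vanishes when no draw is made, and*
$$\mathbb E_\pi|Y|^2\,C_\pi(Y)\le V_\pi(A)C_\pi(A).$$
*The mean of $A$ is a polynomial in the weights $w$. Its derivative at $\pi$, in any direction $x\in\mathbb R^J$ with $\sum_jx_j=0$, is $\sum_jx_j\mathbb E_{\pi_j}Y$.*

*Proof.* Suppose that the $Z_i$ are independent with laws $\pi^{(i)}$ in the convex hull of the $\pi_j$. Each action is determined by the private randomness and the earlier answers, so only the answers contribute to the likelihood. Relative to a run under $\pi$, the run therefore has density
$$\prod_{i=1}^n\frac{p_{\pi^{(i)}}(S_i)}{p_\pi(S_i)}.\tag{A.2}$$
This density has mean one. Changing the law of one variable, and then of two, gives
$$\mathbb E_\pi\ell(S_i)=0,\qquad \mathbb E_\pi[\ell(S_i)\ell(S_{i'})^\top]=0\quad(i\ne i').$$
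Hence $\mathbb E_\pi\Sigma=0$ and
$$\mathcal I:=\mathbb E_\pi[\Sigma\Sigma^\top]=\sum_i\mathbb E_\pi[\ell(S_i)\ell(S_i)^\top].$$
By its definition, $D\Sigma$ is an orthogonal projection of $A-\mathbb E_\pi A$. Thus $D\mathcal I=\mathbb E_\pi[A\Sigma^\top]$ and $\operatorname{tr}(D\mathcal ID^\top)\le V_\pi(A)$.

Since $\ell(\emptyset)=0$, we have $Y=0$ when no draw is made. When the real variable has law $\pi$, the run inside **R** is an ordinary run of $A$. So
$$\mathbb E_\pi|Y|^2=n\operatorname{tr}(D\mathcal ID^\top),\qquad C_\pi(Y)=C_\pi(A)/n,$$
which proves the inequality. When the real variable has law $\pi_j$, (A.2) gives
$$\mathbb E_{\pi_j}Y=\sum_i\mathbb E_\pi\big[D\ell(S_i)(1+\ell_j(S_i))\big].$$
This is the $j$th column of $D\mathcal I$.

Finally, by (A.2), the mean of $A$ at weights $w+\theta x$ is $\mathbb E_\pi[A\prod_i(1+\theta x^\top\ell(S_i))]$. This is a polynomial, and its derivative at $\theta=0$ is $\mathbb E_\pi[A\Sigma^\top]x=D\mathcal Ix$. ∎

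**Lemma A.2.** *Let $b\ge0$ and $K>0$. Suppose that for every finite $\Pi_0\subseteq\Pi$ and every $\beta>0$, some pair satisfies*
$$|m+\mathbb E_\pi Y-h_\pi|\le b+\beta,\qquad\phi_\pi^K(Y)\le2+\beta\qquad(\pi\in\Pi_0).\tag{A.3}$$
*Then a $(b,K)$-balanced estimator exists.*

*Proof.* **Step 1: a linear description.** We use the sequence form of game theory [18]. Let $\Lambda$ also denote the $\sigma$-finite measure on histories obtained from counting measure on actions and the kernels $\Lambda$ on answers.

Feed the answers in $s$ to an estimator $Y$. Let $r(s,a)$ be the probability, over its private randomness, that it chooses the actions in $s$ and then chooses $a$. Let $\sigma(s)$ be the probability that it chooses the actions in $s$ and then stops. Let $u(s)$ be the expectation of its output times the indicator of the latter event, or zero if this is undefined. Put $r(\emptyset)=1$, and $r(s')=r(s,a)$ when $s'=(s,a,y)$. Then
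$$r(s)=\sigma(s)+\sum_ar(s,a).\tag{A.4}$$
With $0/0=0$ and $x/0=\infty$ for $x>0$, define
$$\Psi_\pi(r,\sigma,u)=\int\Big\{\frac{|u(s)|^2}{K\sigma(s)}+\sum_a\mathsf c(a)r(s,a)\Big\}p_\pi(s)\Lambda(ds).$$
We have $\int\sigma p_\pi\,d\Lambda=1$ and $\mathbb E_\pi Y=\int up_\pi\,d\Lambda$. The Cauchy–Schwarz inequality gives $\Psi_\pi\le\phi_\pi^K(Y)$.

Conversely, a triple $(r,\sigma,u)$ with $r,\sigma\ge0$ defines an estimator. At $s$, choose $a$ with probability $r(s,a)/r(s)$, and otherwise stop and return $u(s)/\sigma(s)$. Where (A.4) fails or these ratios are undefined, stop and return zero.

Suppose that (A.4) holds a.e. on $\{p_\pi>0\}$ and that $\Psi_\pi<\infty$. By induction on its length, a history $s$ is reached with density $r(s)p_\pi(s)$. The expected cost is then finite, so the estimator stops almost surely. The identities above hold, with $\phi_\pi^K=\Psi_\pi$.

**Step 2: passage to limits.** Suppose that triples $(r_n,\sigma_n,u_n)$ of estimators and densities $p_n=p_{\pi^n}$ converge a.e. on $\{p_\pi>0\}$ to $(r,\sigma,u)$ and $p_\pi$. Suppose that the limit satisfies (A.4) a.e. there, and that $\limsup_n\Psi_{\pi^n}(r_n,\sigma_n,u_n)\le2$. We claim that
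$$\Psi_\pi(r,\sigma,u)\le2,\qquad\int u_np_n\,d\Lambda\to\int up_\pi\,d\Lambda.\tag{A.5}$$

The first assertion follows from Fatou's lemma, since $|u|^2/\sigma$ is lower semicontinuous. Step 1 then gives $\int\sigma p_\pi\,d\Lambda=1$.

For $\beta>0$, Egorov's theorem provides a set $E$ of finite measure, with $\int_E\sigma p_\pi\,d\Lambda>1-\beta$, on which $\sigma_np_n$ and $u_np_n$ converge uniformly. For large $n$,
$$\int_{E^c}|u_n|p_n\,d\Lambda\le\Big(\int\frac{|u_n|^2}{\sigma_n}p_n\,d\Lambda\Big)^{1/2}\Big(\int_{E^c}\sigma_np_n\,d\Lambda\Big)^{1/2}\le\sqrt{3K\beta}.$$
The same bound holds for the limit. This proves (A.5).

**Step 3: construction.** There are countably many action sequences, and $L^1(\Lambda)$ is separable on each. We can therefore choose $\pi_1,\pi_2,\ldots\in\Pi$ such that, for every $\pi\in\Pi$, some sequence of them has $h$ converging to $h_\pi$ and $p$ converging a.e. to $p_\pi$. Put $\mathsf H=\bigcup_j\{p_{\pi_j}>0\}$. Every $p_\pi$ vanishes a.e. outside $\mathsf H$.

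Choose $(m_n,Y_n)$ satisfying (A.3) on $\{\pi_1,\ldots,\pi_n\}$ with $\beta=1/n$. As $|m_n-h_{\pi_1}|\le b+1+\sqrt{3K}$, we may assume that $m_n\to m$.

We use the following result [5, Lemma A1.1]. For any sequence $(f_n)$ of finite non-negative measurable functions on a $\sigma$-finite space, there are $g_n\in\operatorname{conv}(f_n,f_{n+1},\ldots)$ that converge a.e. in $[0,\infty]$.

Apply this on a countable disjoint union of copies of the history space, simultaneously to $\sigma_n$, to each $r_n(\cdot,a)$, and to the positive and negative parts of the coordinates of $u_n$. These last limits are finite a.e. on $\mathsf H$, by Fatou's lemma and the bound $\int|u_n|p_{\pi_j}d\Lambda\le\sqrt{3K}$ for $n\ge j$. Mixing preserves (A.3). We may thus assume that $(r_n,\sigma_n,u_n)\to(r,\sigma,u)$ a.e. on $\mathsf H$, with $u(\emptyset)=0$.

For a.e. $s\in\mathsf H$, Fatou's lemma also gives a subsequence along which $\sum_a\mathsf c(a)r_n(s,a)$ is bounded by some $M<\infty$. Along it,
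$$\sum_{a:\,\mathsf c(a)>t}r_n(s,a)\le M/t.$$
By (A1) 3, equation (A.4) passes to the limit.

Let $Y$ be the estimator defined by the limit. Step 2 with the law fixed shows that $(m,Y)$ satisfies (A.3) with $\beta=0$ at every $\pi_j$. Step 2 with the triple fixed extends this to every $\pi\in\Pi$. ∎

The next result is the main step. It allows a relative error $\eta$, which is needed for optimization.

**Proposition A.1.** *Let $\epsilon\ge0$, $K>0$, $\delta\in(0,1)$ and $0\le\eta<1/k$. Suppose that for each $\pi\in\Pi$ there is an algorithm $A$, which may depend on $\pi$, such that*
$$|\mathbb E_{\pi'}A-(h_{\pi'}-h_\pi)|\le\epsilon+\eta|h_{\pi'}-h_\pi|,\qquad V_{\pi'}(A)C_{\pi'}(A)\le K\tag{A.6}$$
*for all $\pi'\in\Pi$ with $\|\pi'-\pi\|_1\le\delta$. Then there is a $(b,K')$-balanced estimator, where*
$$b=\frac{k\epsilon}{\delta(1-k\eta)},\qquad K'=\frac K{(1-\delta)^2(1-k\eta)^2}.$$

*Proof.* **Step 1: duality.** Fix $\pi_1,\ldots,\pi_J\in\Pi$. For a pair write $x_j=h_{\pi_j}-m-\mathbb E_{\pi_j}Y$ and $\phi_j=\phi^{K'}_{\pi_j}(Y)$. By mixing, the attainable vectors $(x_j,\phi_j)_{j\le J}$ form a convex set. By Lemma A.2, it suffices to show that this set is at distance zero from
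$$\{|x_j|\le b,\ \phi_j\le2\text{ for all }j\}.$$
If it is not, separation gives $y_j\in\mathbb R^k$ and $\alpha_j\ge0$ such that
$$\inf_{\text{pairs}}\sum_j\{\langle y_j,x_j\rangle+\alpha_j\phi_j\}>b\sum_j|y_j|+2\sum_j\alpha_j.$$
We contradict this by finding, for every $\beta>0$, a pair with
$$\sum_j\langle y_j,x_j\rangle\le(b+\beta)\sum_j|y_j|,\qquad\sum_j\alpha_j\phi_j\le(2+\beta)\sum_j\alpha_j.\tag{A.7}$$

If $\sum_jy_j\ne0$, or if all $y_j$ vanish, take $Y=0$ and a suitable $m$. Otherwise, since each inequality is homogeneous, we may assume that
$$\sum_jy_j=0,\qquad\sum_j|y_j|=1,\qquad\sum_j\alpha_j=1.$$
Here a zero vector $\alpha$ is replaced by any probability vector. Discard the indices with $\alpha_j=0$ and $y_j=0$.

**Step 2: a ball of reference laws.** Put $\bar\pi=\sum_j\alpha_j\pi_j$. For $t$ in the unit ball of $\mathbb R^k$ let
$$\pi^t=(1-\delta)\bar\pi+\delta\sum_j(|y_j|+\langle t,y_j\rangle)\pi_j.$$
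Then $\pi^t\in\Pi$, $\pi^t\ge(1-\delta)\bar\pi$ and $\|\pi^t-\pi^0\|_1\le\delta$. All weights are positive when $|t|<1$. Moreover,
$$h_{\pi^t}-h_{\pi^0}=\delta\Gamma t,\qquad\Gamma=\sum_jh_{\pi_j}y_j^\top.$$
Let $\|\Gamma\|_*$ be the sum of the singular values of $\Gamma$. Choose an orthogonal matrix $O$ with $\operatorname{tr}(O\Gamma)=\|\Gamma\|_*$.

Let $A$ be the algorithm associated with $\pi^0$. Obtain $A^n$ by stopping it, with output zero, just before its cost would exceed $n$. By (2.1) and the Cauchy–Schwarz and Markov inequalities, this changes its mean by $O(n^{-1/2})$ uniformly in $t$. Hence $\psi(t)=\mathbb E_{\pi^t}A^n$ satisfies
$$|\psi(t)-\delta\Gamma t|\le\epsilon+\eta\delta\|\Gamma\|_*+O(n^{-1/2}).\tag{A.8}$$
Write $\operatorname{av}$ for the average over the unit ball, and let $e(t)=V_{\pi^t}(A^n)C_{\pi^t}(A^n)$. By (2.1) and dominated convergence, $\limsup_n\operatorname{av}e\le K$.

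**Step 3: averaging the reductions.** For $|t|<1$, apply **R** to $A^n$ with reference law $\pi^t$. Multiply the output by $O/(1-k\eta)$, rescale at $\bar\pi$, and call the result $Y_t$. Lemma A.1, (A.1) and $\bar\pi\le\pi^t/(1-\delta)$ give
$$\phi^{K'}_{\bar\pi}(Y_t)\le1+\frac{e(t)}K,\qquad\sum_j\langle y_j,\mathbb E_{\pi_j}Y_t\rangle=\frac{\operatorname{div}(O\psi)(t)}{\delta(1-k\eta)}.\tag{A.9}$$

By the divergence theorem, a smooth vector field $\chi$ on the unit ball satisfies $|\operatorname{av}\operatorname{div}\chi|\le k\sup|\chi|$. Apply this to $\chi(t)=O(\psi(t)-\delta\Gamma t)$. By (A.8),
$$\operatorname{av}\operatorname{div}(O\psi)\ge\delta(1-k\eta)\|\Gamma\|_*-k\epsilon-O(n^{-1/2}).$$
Also $\|\Gamma\|_*\ge\operatorname{tr}\Gamma=\sum_j\langle y_j,h_{\pi_j}\rangle$. So for large $n$ the first right side in (A.9) has average at most $2+\beta$, and the second has average at least
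$$\sum_j\langle y_j,h_{\pi_j}\rangle-b-\beta.$$

The average of a bounded measurable function with values in $\mathbb R^2$ lies in the convex hull of its values. A finite mixture of the pairs $(0,Y_t)$ therefore satisfies (A.7). ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 2.1

Suppose that $A$ has bias at most $\epsilon$ and $\sup_\pi V_\pi(A)C_\pi(A)\le K$, with $K>0$. Then $A-h_\pi$ satisfies (A.6) with $\eta=0$. Hence
$$\text{a }\big(k\epsilon/\delta,\ K/(1-\delta)^2\big)\text{-balanced estimator exists.}\tag{B.1}$$
This proves part 1.

Let $K_0=\lim_{b\downarrow0}\mathcal K(b,\xi)$, so that $K_0\le\mathcal K(0,\xi)$. Suppose that $K_0<\infty$, and take any $K>0$ with $K\ge K_0$. For small $b>0$ there is an estimator with bias at most $b$ and variance times cost at most $K+b$. Apply (B.1) with $\delta=\sqrt b$ and let $b\downarrow0$. This verifies the hypothesis of Lemma A.2 with parameters $(0,K)$, so
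$$\text{a }(0,K)\text{-balanced estimator exists.}\tag{B.2}$$
Thus $\mathcal K(0,\xi)=K_0$, and the value is attained if $K_0>0$. If $K_0=0$, then (B.2) confines all the $h_\pi$ to a ball of radius $\sqrt{2K}$ for every $K>0$. In that case a constant estimator attains the value.

Part 1 with $\delta=\sqrt\epsilon$ gives $\lim_{\epsilon\downarrow0}\mathcal E(\epsilon,\xi)\ge K_0$. Averaging independent copies of an unbiased estimator gives $\mathcal E(\epsilon,\xi)\le\mathcal K(0,\xi)$ for every $\epsilon>0$. ∎

### B.2 Proof of Theorem 2.2

**Lower bound.** Take an optimizer with error at most $\epsilon^2$ and error times cost at most $K>0$. Fix $\xi$ and put $\eta=\delta L/\mu$. For $\pi\in\Pi$ let $v=\xi+h_\pi/\lambda$, so that $\nabla G_{\pi,v}(\xi)=0$. Consider the algorithm
$$A'=-\nabla G_{\pi,v}(A_v).$$
It satisfies (2.1), because $\nabla G_{\pi,v}$ is Lipschitz.

Let $\pi'\in\Pi$ with $\|\pi'-\pi\|_1\le\delta$, and let $\xi'$ minimize $G_{\pi',v}$. The map $\Delta=\nabla G_{\pi',v}-\nabla G_{\pi,v}$ is $\delta L$-Lipschitz, and
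$$\Delta(\xi)=h_{\pi'}-h_\pi=\nabla G_{\pi',v}(\xi).$$
Put $\zeta=\nabla G_{\pi',v}(A_v)$, so that $A'=\Delta(A_v)-\zeta$. Strong convexity gives $|A_v-\xi'|\le|\zeta|/\mu$ and $|\xi-\xi'|\le|\Delta(\xi)|/\mu$. Therefore
$$|A'-\Delta(\xi')|\le(1+\eta)|\zeta|,\qquad|\Delta(\xi')-\Delta(\xi)|\le\eta|\Delta(\xi)|.$$
So (A.6) holds with $(1+\eta)\epsilon$ and $(1+\eta)^2K$ in place of $\epsilon$ and $K$. Since
$$\frac{(1-\delta)(1-k\eta)}{1+\eta}\ge1-\kappa\delta\ge\frac12,$$
Proposition A.1 gives $\mathcal K(2k\epsilon/\delta,\xi)\le K/(1-\kappa\delta)^2$. This proves (2.4).

For the limit, fix $\xi$, take $\delta=\sqrt\epsilon$ and use Theorem 2.1. Then take the supremum over $\xi$.

**Upper bound.** Write $G=G_{\pi,v}$, let $\xi^*$ be its minimizer, and take $\gamma=1/(L+\lambda)$. The map $\xi\mapsto\xi-\gamma\nabla G(\xi)$ is a contraction with factor $\vartheta=\max(1/2,1-\gamma\mu)$. Also $|v-\xi^*|\le B/\lambda$. The iterates of **SA** thus satisfy
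$$|\xi_j-\xi^*|\le\vartheta^jB/\lambda+\gamma\sum_{i=1}^j\vartheta^{j-i}|\widehat H_i-\nabla F_\pi(\xi_{i-1})|.\tag{B.3}$$

Suppose that $\mathcal K(0)\le K$ with $0<K<\infty$. Use the estimators (B.2) on a grid with $|[\xi]-\xi|\le1/N$. Take $N_j=N$, and replace each output $Y^i$ by $Y^i\mathbf 1\{|Y^i|\le N^{3/4}\}$. With $T_0=\lceil N^{1/8}\rceil$ and $T=\lceil N^{1/4}\rceil$, return
$$\bar\xi=\frac1T\sum_{j=T_0+1}^{T_0+T}\xi_{j-1}.$$
Sums over $j$ below have this range, and the constants are uniform in $(\pi,v)$.

Write $\widehat H_j-\nabla F_\pi(\xi_{j-1})=b_j+\zeta_j$, where $b_j$ is the conditional mean given the past. Let $M_j$ and $C_j$ be the conditional second moment and expected cost of one unclipped run at step $j$. Then $M_j/K+C_j\le2$, and
$$|b_j|\le L/N+2KN^{-3/4},\qquad\mathbb E|\zeta_j|^2\le\mathbb E[M_j]/N,\qquad\mathbb E|\zeta_j|^4=O(N^{-3/2}).$$
The last bound uses $\mathbb E|\sum_{i\le N}U_i|^4\le N\mathbb E|U_1|^4+3N^2(\mathbb E|U_1|^2)^2$ for centred i.i.d. vectors, here with $|U_i|\le2N^{3/4}$. By (B.3), for $j\ge T_0$,
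$$\|\xi_j-\xi^*\|_{L^2}=O(N^{-1/2}),\qquad\|\xi_j-\xi^*\|_{L^4}=O(N^{-3/8}).$$

Summing the recursion gives
$$\frac1T\sum_j\nabla G(\xi_{j-1})=\frac{\xi_{T_0}-\xi_{T_0+T}}{\gamma T}-\frac1T\sum_j(b_j+\zeta_j).$$
As the Hessian is Lipschitz, the left side differs from $\nabla G(\bar\xi)$ by $O(T^{-1}\sum_j|\xi_{j-1}-\xi^*|^2)$. Consequently
$$\Big\|\nabla G(\bar\xi)+\frac1T\sum_j\zeta_j\Big\|_{L^2}=O(N^{-3/4}).$$

Let $\bar M$ and $\bar C$ be the averages of $\mathbb E M_j$ and $\mathbb E C_j$ over the same range. The $\zeta_j$ are orthogonal, so the error is at most $(\bar M+O(N^{-1/8}))/(NT)$. The expected cost is at most $NT(\bar C+2T_0/T)$.

Since $\bar M/K+\bar C\le2$, we have $\bar M\bar C\le K$. Hence error times cost is at most $K+O(N^{-1/8})$, while the error tends to zero. ∎

### B.3 Proof of Theorem 2.3

**Lower bound.** The kernel $P(z,\cdot)=(1-1/\tau)\delta_z+\pi/\tau$ satisfies (2.3). Started at a fixed $z_0$, its chain can be imitated in the independent model. At each transition, make a new draw with probability $1/\tau$, and otherwise open a copy of the current simulator by (A3). Copies of $z_0$ are simulated privately.

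Each transition costs at most 2 in expectation, and the other costs are unchanged. Hence $\mathcal E_{\rm opt}(\epsilon)\le2\epsilon^2\mathcal N(\epsilon)$. Taking $\delta=1/(2\kappa)$ in (2.4) gives
$$\mathcal N(\epsilon)\ge\frac{\mathcal K(4k\kappa\epsilon)}{8\epsilon^2}.$$

**Upper bound.** Let $K>4\mathcal K(\epsilon)$. By (B.1) with $\delta=1/2$, there is a $(2k\epsilon,K)$-balanced estimator at every $\xi$. Use a grid with $|[\xi]-\xi|\le\epsilon$, and choose $T$ with $\vartheta^TB/\lambda\le\epsilon$. Run **SA** for $T$ steps, with independent Poisson batch sizes of means
$$n_j=K\epsilon^{-2}\vartheta^{T-j}.$$

Condition on the past at step $j$, and let $\rho$ be the draw probability of the estimator $m+Y$ in use. If $\rho=0$ there is no sampling error or cost. Otherwise the number $N'$ of runs that draw is Poisson with mean $\rho n_j$. It is independent of the sequence $U_1,U_2,\ldots$ of their outputs.

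Since $\Pi$ contains all point masses, (2.2) applies at each $z$. So, given the past and its outer state, a run that draws has second moment at most $M=2K/\rho$ and expected cost at most $2/\rho$. Put $\bar u=\mathbb E_\pi Y/\rho$. Then $|\bar u|\le\sqrt M$ and, by (2.3),
$$\|U_i-\bar u\|_{L^2}\le2\sqrt M,\qquad\big|\mathbb E[U_{i+d}-\bar u\mid U_1,\ldots,U_i]\big|\le2\sqrt Me^{-d}\quad(d\ge1).$$
Expanding the square gives $\mathbb E|\sum_{i\le n}(U_i-\bar u)|^2\le9Mn$. Now
$$\widehat H_j-m-\mathbb E_\pi Y=\frac1{n_j}\Big\{\sum_{i\le N'}(U_i-\bar u)+(N'-\rho n_j)\bar u\Big\},$$
and this has $L^2$ norm at most $4\sqrt{2K/n_j}$. Therefore
$$\|\widehat H_j-\nabla F_\pi(\xi_{j-1})\|_{L^2}\le(2k+L)\epsilon+6\epsilon\,\vartheta^{-(T-j)/2}.$$

By (B.3), $\|\nabla G_{\pi,v}(\xi_T)\|_{L^2}\le c\epsilon$, where $c$ depends only on $(k,L,\lambda,\mu)$. The expected cost is at most $2\sum_jn_j\le2K\epsilon^{-2}/(1-\vartheta)$. Replace $\epsilon$ by $\epsilon/c$ and enlarge $c$ to conclude. ∎

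This upper bound does not use (A3), and its proof also covers independent draws.

### B.4 Proof of Corollary 2.1

Statement 2 gives $\mathcal K(0)<\infty$. The upper bound just proved, with $\epsilon=n^{-1/2}$, then gives statement 1.

Assume statement 1, and fix $n$ and $v$. Up to cost $t$, an algorithm uses at most $t$ variables. Also $|\nabla F_\pi-\nabla F_{\pi'}|\le B\|\pi-\pi'\|_1$. Hence
$$\mathbb E_\pi[\text{cost}\wedge t]\qquad\text{and}\qquad\mathbb E_\pi\big[(|\nabla G_{\pi,v}(A_v^n)|^2\wedge t)\mathbf 1\{\text{cost}\le t\}\big]$$
are continuous on the complete metric space $(\mathcal P,\|\cdot\|_1)$. Their suprema over $t$ are the expected cost and the error, which are therefore lower semicontinuous.

For each integer $c$, the set of $\pi$ for which one can take $c_\pi=c$ is thus closed. These sets cover $\mathcal P$. By Baire's theorem one of them contains a ball, and so contains a convex class
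$$\Pi'=(1-\delta)\pi_0+\delta\mathcal P,\qquad\delta>0.$$
On $\Pi'$ the algorithms satisfy (2.1), and $\mathcal E_{\rm opt}(\epsilon)\le c^2$ for every $\epsilon$. Theorem 2.2 and (B.2) give, at each $\xi$, an estimator $m+Y$ that is $(0,c^2)$-balanced for $\Pi'$.

The map $\pi\mapsto m+\mathbb E_\pi Y-h_\pi$ is affine. It vanishes at $\pi_0$ and at $(1-\delta)\pi_0+\delta\delta_z$, so it vanishes at the point mass $\delta_z$. As $\phi_\pi^{c^2}(Y)$ is linear and non-negative, its value at $\delta_z$ is at most $2/\delta$. This is statement 2. ∎

## Appendix C. Proof of Proposition 3.1

By Theorem 2.3 it suffices to bound $\mathcal K(b)$ above and below by multiples of $\tau+\tau_{\rm in}\log^2(1/b)$, for small $b$. The constant $c$ may change from line to line, but does not depend on $(b,\tau,\tau_{\rm in})$.

**Upper bound.** Let $H_l$ be the plug-in estimate of $H(z,\xi)$ from an inner run of length $\tau_{\rm in}2^l$, and put $H_{-1}=0$. By the minorization, an ergodic average of $N$ bounded terms has mean square error at most $c\tau_{\rm in}/N$. The assumptions on $f$ and $g$ then give $\|H_l-H(z,\xi)\|_{L^2}\le c2^{-l/2}$.

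Choose $n\ge1$ of order $\log(1/b)$ with $c2^{-n/2}\le b$. Sample $l\in\{0,\ldots,n\}$ with probability $w_l\propto2^{-l}$ and return $(H_l-H_{l-1})/w_l$. This has bias at most $b$, second moment at most $cn$, and expected cost at most $c\tau_{\rm in}n$. The average of $n$ copies at the same draw has second moment at most $c$ and expected cost at most $\tau+c\tau_{\rm in}n^2$.

**Lower bound.** Let $\omega_1,\omega_2,\ldots$ be independent uniform signs, and put
$$\theta=\sum_{l\ge1}\omega_l4^{-l},\qquad\Phi(\theta)=\sum_{l\ge1}(-1)^l\omega_l4^{-l}.$$
If two sign sequences first differ at $l$, their values of $\theta$ differ by at least $\frac43 4^{-l}$ and their values of $\Phi$ by at most $\frac83 4^{-l}$. So $\Phi$ extends to a bounded 2-Lipschitz function on $\mathbb R$.

Take $\mathsf X=\{-1,1\}$, $f'=\Phi$ and $g(x,\xi)=x+\sin\xi$. Let $\bar\nu$ and the initial law be uniform. Let $\nu_\theta$ be the law on $\mathsf X$ with mean $\theta$, and set
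$$M_\theta(x,\cdot)=(1-2/\tau_{\rm in})\delta_x+(2/\tau_{\rm in})\nu_\theta.$$
Since $|\theta|\le1/3$, the minorization holds. Also $H(\theta,0)=\Phi(\theta)$.

Let $\pi$ be the law of $\theta$. Let $W$ be a single-draw estimator with bias at most $b\le1/64$ at $\xi=0$. Write $U=W-\mathbb E_\pi W$, $V=V_\pi(W)$ and $C=C_\pi(W)$.

*The outer term.* Let $\rho$ be the draw probability. When no draw is made, the output is independent of $\theta$. Hence
$$\tfrac14-b\le|\mathbb E[\omega_1U]|=|\mathbb E[\omega_1U;\text{ draw}]|\le\sqrt{\rho V}.$$
Since $C\ge\rho\tau$, we obtain $VC\ge\tau/25$.

*The inner term.* Realize each inner step by sampling from $\nu_\theta$ with probability $2/\tau_{\rm in}$, and staying put otherwise. Let $X_1,\ldots,X_T$ be all the samples from $\nu_\theta$ that are used. By Wald's identity, $\mathbb ET\le2C/\tau_{\rm in}$.

Let $\mathcal F$ record the whole run, including the private randomness and the times of these samples. The likelihood of $\theta$ given $\mathcal F$ is proportional to $\prod_{i\le T}(1+\theta X_i)$. Define, at the true $\theta$,
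$$S=\sum_{i\le T}\frac{X_i}{1+\theta X_i},\qquad Q=\sqrt{S^2+T}.$$
Given $\theta$, the terms of $S$ are centred with variance at most $9/8$. So $\mathbb EQ^2\le3\,\mathbb ET$. For $|\theta'|\le1/3$, the log-likelihood ratio of $\theta'$ to $\theta$ is
$$(\theta'-\theta)S+O\big(T(\theta'-\theta)^2\big),\tag{C.1}$$
with an absolute implied constant.

Put $\chi_l=\omega_l-4\omega_{l+1}$. Then $\mathbb E\chi_l=0$, $\mathbb E|\chi_l|=4$ and $|\mathbb E[\chi_l\Phi(\theta)]|=2\cdot4^{-l}$. With $n=\lfloor\log_4(1/b)\rfloor-1$, it follows that
$$|\mathbb E[\chi_lU]|\ge2\cdot4^{-l}-4b\ge4^{-l}\qquad(1\le l\le n).\tag{C.2}$$

Let $\bar\chi_l$ be the conditional mean of $\chi_l$ given $\mathcal F$ and all signs other than $\omega_l$ and $\omega_{l+1}$. It is the average of $\chi_l$ over the four choices of these two signs, weighted by their likelihood ratios to the true choice. The weights sum to at least one.

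Over the four choices, with parameters $\theta'$, both $\chi_l$ and $\chi_l\theta'$ sum to zero, and $|\theta'-\theta|\le3\cdot4^{-l}$. If $4^{-l}Q\le1$, then by (C.1) each weight equals
$$1+(\theta'-\theta)S+O(16^{-l}Q^2).$$
The first two terms cancel in the weighted sum. In all cases $|\bar\chi_l|\le5$. Therefore
$$|\bar\chi_l|\le c\min(1,16^{-l}Q^2).$$

Since $U$ is $\mathcal F$-measurable, (C.2) yields
$$n\le\sum_{l\le n}4^l\,\mathbb E|\bar\chi_lU|\le c\,\mathbb E\Big[|U|\sum_{l\ge1}\min(4^l,4^{-l}Q^2)\Big]\le c\,\mathbb E[|U|Q]\le c\sqrt{VC/\tau_{\rm in}}.$$
Together with the outer term, this gives $\mathcal K(b,0)\ge c^{-1}(\tau+\tau_{\rm in}\log^2(1/b))$. Letting $b\downarrow0$ shows that $\mathcal K(0)=\infty$. ∎
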